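# Rapid Warm-Start Convergence of Simulated Tempering on Ising Ferromagnets with Uniformly Summable Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulated tempering samples from a distribution by moving along a ladder of interpolating distributions. Bhatnagar and Randall showed that a first-order phase transition on the ladder can create a bad cut that makes tempering exponentially slow. It is natural to ask for a converse: if nothing in the equilibrium distributions signals a phase transition, must tempering work?

We prove such a converse for ferromagnetic Ising models with arbitrary fields of both signs and bounded total coupling at each site. This class is #BIS-hard in general. We assume that the susceptibility is uniformly summable: at each site, all but a bounded number of the two-point covariances add up to at most a small explicit constant, and this persists under a small uniform change of field. No boundary conditions or pinnings enter the assumption. We show that a cut of weight $p\le 1/2$ then has conductance at least $(p/n)^{O(1)}$. If the assumption holds along a ladder of polynomial length that starts at a product distribution, then tempering started at that end converges in polynomial time, and the partition function has an FPRAS. The worst-case mixing time of local dynamics can still be exponential. The main step is a sharpness theorem for the clusters on which two independent samples disagree.

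## 1 Introduction

Local Markov chains for spin systems slow down when the state space contains a bad cut, and the standard source of bad cuts is a phase transition. When two phases coexist, each carries substantial weight, while the configurations between them are very unlikely.

Arguments in the other direction usually assume much more than the absence of a phase transition. Spatial mixing conditions [21] control correlations under every boundary condition. Spectral independence [1] and localization schemes [8] control the covariance matrix under every pinning of spins or every external field. These conditions exclude all metastable states, including those of exponentially small weight that a well-initialized sampler would never visit. The equilibrium test for a phase transition is much simpler. One asks whether the susceptibility, the sum of the two-point covariances in the distribution itself, stays under control.

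We show that a test of this second kind suffices for ferromagnetic Ising models with arbitrary fields. When all fields have the same sign, these models have an FPRAS [17]. With fields of both signs they are #BIS-hard [13], even with bounded degrees and couplings [5]. For general instances, Liu and Yin [19] give an approximation scheme running in time $\exp(\tilde O(n^{1/3}))$.

**1.1 Tempering, annealing, and phase transitions.** Madras and Zheng [20] proved that tempering and swapping are fast on the mean-field Ising model. Bhatnagar and Randall [3] proved that they are exponentially slow on the mean-field 3-state Potts model, and identified the first-order transition as the cause. Woodard, Schmidler and Huber [25] gave general criteria that assume a decomposition into rapidly mixing modes. Weak Poincaré inequalities [24] allow one to ignore sets of negligible weight, and are used to analyze annealing in [14, 15]. The difficulty lies in establishing such an inequality.

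Bauerschmidt and Dagallier [2] bound the log-Sobolev constant of Ising ferromagnets in terms of the zero-field susceptibility, which dominates the susceptibility in any field [9]. This gives rapid mixing when the zero-field model is disordered. Rapid convergence is also known under mixing conditions within a phase [12], under one-sided entropic independence [11], and for Potts models in the uniqueness regime on lattices and random regular graphs [4]. To our knowledge, no earlier result derives polynomial convergence for general mixed-field models from their unconditioned two-point correlations alone.

**1.2 Results.** Consider a ferromagnet on $n$ spins whose couplings sum to at most $J$ at each site. Write $\mathrm{Cov}_t$ for the covariance after adding $t$ to every field. Our assumption is that, for some constants $L$ and $a>0$,
$$\min_{|B|\le L}\ \sum_{v\notin B}\mathrm{Cov}_t(x_u,x_v)\le\delta\qquad\text{for every site }u\text{ and all }|t|\le a, \tag{1.1}$$
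where $\delta=\delta(J)>0$ is explicit. We prove the following, with constants depending only on $J$, $L$ and $a$.

- The disagreement clusters of two independent samples have exponential tails in volume (Theorem 3.2).
- Every set of weight $p\le1/2$ has conductance at least $(p/n)^{O(1)}$ under single-site dynamics (Theorem 4.1).
- If (1.1) holds at each level of a ladder of length $M$, then tempering started in equilibrium at level $0$ is within $\varepsilon$ of stationarity after $(nM/\varepsilon)^{O(1)}$ steps. If level $0$ is a product distribution, we can sample and approximate the partition function within the same bound (Theorem 4.2).

Thus a cut with non-negligible weight on both sides and superpolynomially small conductance always leaves a trace in equilibrium. At some nearby field, a constant amount of susceptibility escapes every bounded set of sites.

The proof uses the two-replica representation of Chayes, Machta and Redner [7]. We push the replicas apart with fields $t$ and $-t$. An exact identity shows that large clusters then have density $O(\delta t)$, because the small clusters already account for nearly all of the response to the field. The sharp threshold inequalities of Duminil-Copin, Raoufi and Tassion [10] and Hutchcroft [16] show that so small a density must become exponentially small before $t$ returns to $0$. This comparison is the new ingredient.

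The results have limits. They concern warm starts, and worst-case mixing of local dynamics can be exponential under (1.1) (Example I). They do not cover the Potts model or ladders through a critical point. Condition (1.1) is aimed at sparse interactions and is stronger than bounded susceptibility. We do not know whether bounded susceptibility suffices.

## 2 Preliminaries

**2.1 The Ising model with arbitrary fields.** Let $V=\{1,\dots,n\}$ with $n\ge2$, and let $\Omega=\{0,1\}^V$. A *ferromagnet of width $J$*, where $J\ge1$, has Hamiltonian
$$H(x)=\sum_{\{u,v\}}J_{uv}x_ux_v+\sum_v h_vx_v,\qquad J_{uv}\ge0,\qquad \sum_vJ_{uv}\le J\ \text{ for all }u.$$
The fields $h_v$ are arbitrary real numbers. Every ferromagnetic Ising model can be written in this form for some $J$, with the inverse temperature absorbed into $H$. We call the pairs with $J_{uv}>0$ *edges*.

Let $\mu^t(x)\propto e^{H(x)+t|x|}$, where $|x|=\sum_vx_v$. The Gibbs distribution is $\mu=\mu^0$. Setting $m_u(t)=\mu^t(x_u=1)$, we have
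$$m_u'(t)=\sum_v\mathrm{Cov}_t(x_u,x_v).$$
Each $\mu^t$ satisfies the FKG lattice condition. Hence increasing functions are positively correlated, and $\mu^t$ is stochastically increasing in $t$. Throughout, we fix
$$\kappa=\frac1{2(1+J)(2+e^{J+1})},\qquad \delta=\frac{\kappa}{128}.$$

**Definition 2.1.** The model is *$(L,a)$-summable* if (1.1) holds. Here $L\ge1$ is an integer.

The proofs use only a weaker condition, involving one- and two-site marginals at two values of the field.

**Definition 2.2.** The model has *$(L,t_0)$-local response* if $0<t_0\le\delta/(4L^2)$ and every site $u$ has a set $B$ of at most $L$ sites such that
$$m_u(t_0)-m_u(-t_0)\le t_0\Big(\sum_{v\in B}\big[\mathrm{Cov}_{t_0}(x_u,x_v)+\mathrm{Cov}_{-t_0}(x_u,x_v)\big]+3\delta\Big). \tag{2.1}$$

In words, the magnetization at $u$ changes by little more than $L$ sites account for.

**Lemma 2.1.** *An $(L,a)$-summable model has $(L,t_0)$-local response with $t_0=\min\{a,\delta/(4L^2)\}$.*

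*Proof.* Covariances are at most $1/4$, so $m_u'(t)\le L/4+\delta\le L$ for $|t|\le a$. When $t$ increases by $d$ within this range, a monotone coupling shows that $\mu^t(x_ux_v=1)$ increases by an amount in $[0,2Ld]$. The same is true of $m_um_v$. Hence $\mathrm{Cov}_t(x_u,x_v)$ is $2L$-Lipschitz in $t$, and for $|t|\le t_0$,
$$2\,\mathrm{Cov}_t(x_u,x_v)\le \mathrm{Cov}_{t_0}(x_u,x_v)+\mathrm{Cov}_{-t_0}(x_u,x_v)+4Lt_0.$$
By the mean value theorem, the left side of (2.1) equals $2t_0\sum_v\mathrm{Cov}_t(x_u,x_v)$ for some such $t$. Take $B$ from (1.1) at this $t$. Then (2.1) follows from $4L^2t_0+2\delta\le3\delta$. ∎

**2.2 Markov chains.** For a reversible chain $P$ with stationary distribution $\pi$, the Dirichlet form is
$$\mathcal E(f)=\tfrac12\sum_{x,y}\pi(x)P(x,y)(f(x)-f(y))^2.$$
The conductance of a set $S$ is $\Phi_S=\mathcal E(\mathbf 1_S)/\pi(S)$. We write $\mathrm{osc}(f)=\max f-\min f$. Distances between distributions are in total variation, and $0<\varepsilon\le1/2$. The following use of a weak Poincaré inequality is standard [15, 24].

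**Lemma 2.2.** *Suppose $P$ has nonnegative eigenvalues and $\mathrm{Var}_\pi(f)\le A\,\mathcal E(f)+\gamma\,\mathrm{osc}(f)^2$ for all $f$, where $A\ge1$. If $\nu\le R\pi$, then*
$$\|\nu P^T-\pi\|\le R\,(e^{-T/A}+\gamma)^{1/2}.$$

*Proof.* The density $f_T$ of $\nu P^T$ satisfies $f_{T+1}=Pf_T$ and $0\le f_T\le R$. Since the eigenvalues lie in $[0,1]$,
$$\mathrm{Var}(f_{T+1})\le\mathrm{Var}(f_T)-\mathcal E(f_T)\le(1-1/A)\mathrm{Var}(f_T)+\gamma R^2/A.$$
Thus $\mathrm{Var}(f_T)\le R^2(e^{-T/A}+\gamma)$, and Cauchy–Schwarz gives the claim. ∎

**2.2.1 Single-site dynamics.** The Metropolis chain chooses a uniform site and a uniform spin, and accepts the change with the Metropolis probability. Glauber dynamics chooses a uniform site and resamples it from its conditional distribution. Let $x^A$ denote $x$ with the spins in $A$ flipped, and set
$$\mathcal D_\mu(f)=\sum_{x}\sum_{v}\min\{\mu(x),\mu(x^{\{v\}})\}\,\big(f(x)-f(x^{\{v\}})\big)^2.$$
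Both chains have nonnegative eigenvalues and satisfy $\mathcal E(f)\ge\mathcal D_\mu(f)/(4n)$. Either may be used below.

**2.2.2 Simulated tempering and annealing.** A *ladder* is a sequence of Hamiltonians $H_0,\dots,H_M$, with $M\ge1$, such that $|H_{i+1}(x)-H_i(x)|\le1$ for all $i$ and $x$. Let $\pi_i=e^{H_i}/Z_i$. The usual temperature ladder is $H_i=(i/M)H$ with $M\ge\max|H|$, but couplings and fields may follow any path.

The tempering chain has state space $\Omega\times\{0,\dots,M\}$ and stationary distribution $\hat\pi(x,i)=\pi_i(x)/(M+1)$. It makes each of two kinds of moves with probability $1/2$.

- A *level move* takes one single-site step for $\pi_i$.
- A *temperature move* proposes each of $j=i\pm1$ with probability $1/4$. If $0\le j\le M$, it accepts with probability $\min\{1,\pi_j(x)/\pi_i(x)\}$.

This chain has nonnegative eigenvalues. *Annealing* starts from $\pi_0$ and takes $T$ single-site steps at each of the levels $1,\dots,M$ in turn.

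## 3 Exponential Tails for Disagreement Clusters

We will use the following form of the O'Donnell–Saks–Schramm–Servedio inequality [23]. A *decision tree* queries coordinates one at a time, choosing each query from the earlier answers. The *revealment* $r_i$ of coordinate $i$ is the probability that it is queried.

**Theorem 3.1.** (Duminil-Copin, Raoufi and Tassion [10]; two-function form by Hutchcroft [16]) *Let $\xi\in\{0,1\}^N$ have a strictly positive law satisfying the FKG lattice condition. Let $f,g:\{0,1\}^N\to\{0,1\}$, with $f$ increasing. For every decision tree that computes $g$,*
$$\mathrm{Cov}(f,g)\le\sum_i r_i\,\mathrm{Cov}(f,\xi_i).$$

**3.1 Two replicas.** For $t\ge0$, let $\mathbb P_t$ be the joint law of the independent random variables
$$x\sim\mu^t,\qquad y\sim\mu^{-t},\qquad \eta_e\sim\mathrm{Bernoulli}(1-e^{-J_e})\quad\text{for each edge }e.$$
Let $D=x-y$. An edge $uv$ is *open* if $\eta_{uv}=1$ and $D_u=D_v\ne0$. Let $\omega$ be the set of open edges.

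The *clusters* are the components of $\omega$ on the sites with $D_v\neq0$. The *sign* of a cluster is the common value of $D$ on it. Let $C_u$ be the cluster of $u$, with $C_u=\emptyset$ if $D_u=0$. Call $u$ *positive* if $D_u=1$. Let $C_u^+=C_u$ if $u$ is positive, and $C_u^+=\emptyset$ otherwise.

This is the representation of [7], with different fields on the two replicas.

**Lemma 3.1.** *Given $x+y$ and $\omega$, the signs of the clusters are independent, and the sign of a cluster $C$ has mean $\tanh(t|C|)$. In particular,*
$$m_u(t)-m_u(-t)=\mathbb E_t\tanh(t|C_u|),\qquad 2\,\mathrm{Cov}_0(x_u,x_v)=\mathbb P_0(v\in C_u). \tag{3.1}$$

*Proof.* Let $S=x+y$. We have $x_ux_v+y_uy_v=(S_uS_v+D_uD_v)/2$. So, given $S$, the weight of $(x,y)$ is proportional to
$$\exp\Big(t\sum_vD_v+\sum_{uv:\ S_u=S_v=1}J_{uv}\mathbf 1\{D_u=D_v\}\Big). \tag{3.2}$$
Multiplying by the conditional probability of $\omega$ gives
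$$e^{t\sum_vD_v}\prod_{uv\in\omega}(e^{J_{uv}}-1)\mathbf 1\{D_u=D_v\},$$
which proves the first claim. The identities follow by computing $\mathbb E_tD_u$ and $\mathbb E_0D_uD_v$. ∎

**3.2 Large clusters are rare.** Define
$$\theta_s(t)=\max_u\mathbb P_t(|C_u^+|\ge s),\qquad R_s(t)=\frac1s\sum_{k=0}^{s-1}\theta_k(t).$$
The event $\{|C_u^+|\ge s\}$ is increasing in $(x,1-y,\eta)$, so both quantities are nondecreasing in $t$.

**Lemma 3.2.** *If the model has $(L,t_0)$-local response, then $\theta_{\lceil1/t_0\rceil}(t_0)\le8\delta t_0$.*

*Proof.* Write $t=t_0$. Fix $u$, take $B$ from (2.1), and let $d_v=m_v(t)-m_v(-t)\ge0$. By (2.1), $d_u\le t(L/2+3\delta)\le tL$.

We compute $\mathbb E_tD_uD_v$ in two ways. Independence of $x$ and $y$ gives
$$\mathbb E_tD_uD_v=\mathrm{Cov}_t(x_u,x_v)+\mathrm{Cov}_{-t}(x_u,x_v)+d_ud_v.$$
Lemma 3.1 gives
$$\mathbb E_tD_uD_v=\mathbb P_t(v\in C_u)+\mathbb E_t\big[\tanh(t|C_u|)\tanh(t|C_v|);\,v\notin C_u\big]\le\mathbb P_t(v\in C_u)+d_u.$$
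Summing over $v\in B$ and substituting in (2.1), we obtain
$$d_u\le t\big(\mathbb E_t\min\{|C_u|,L\}+tL^2+3\delta\big). \tag{3.3}$$

On the other hand, for every integer $k\ge0$,
$$\tanh(tk)\ge t\min\{k,L\}-(tL)^3/3+\tfrac12\mathbf 1\{tk\ge1\}.$$
For $tk<1$ this follows from monotonicity and $\tanh z\ge z-z^3/3$. For $tk\ge1$ it follows from $\tanh1>3/4$ and $tL\le1/4$.

Put $k=|C_u|$ and take expectations. By (3.1) the left side becomes $d_u$. Comparing with (3.3), the terms $t\,\mathbb E_t\min\{|C_u|,L\}$ cancel, leaving
$$\tfrac12\,\mathbb P_t(|C_u|\ge1/t)\le t\,(3\delta+tL^2+t^2L^3/3)\le4\delta t.\qquad∎$$

**3.3 A differential inequality.** The next lemma holds for every ferromagnet of width $J$. It adapts Hutchcroft's ghost-field exploration [16] to two replicas. It is essential that its constant $\kappa$ does not depend on $L$.

**Lemma 3.3.** *Let $0\le t'\le t''\le1$ and suppose $R_s(t'')\le\rho\le1/8$. Then*
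$$\theta_s(t')\le\theta_s(t'')\,e^{-\kappa(t''-t')/\rho}.$$

*Proof.* Fix $u$ and $t\in[t',t'']$, so that $R_s(t)\le\rho$. Let $f=\mathbf 1\{|C_u^+|\ge s\}$ and $p(t)=\mathbb E_tf$. Then
$$p'(t)=\sum_v\big[\mathrm{Cov}(f,x_v)+\mathrm{Cov}(f,1-y_v)\big],$$
and every term is nonnegative by FKG. It suffices to show that $p'(t)\ge\kappa p(t)/\rho$.

Independently make each site a *ghost* with probability $1/s$. Since $\theta_0=1$, we have $1/s\le\rho$. For every $v$, the probability that $C_v^+$ contains a ghost is at most $\mathbb E_t\min\{1,|C_v^+|/s\}\le\rho$. Let $g$ be the indicator that $C_u^+$ contains a ghost. Then
$$\mathrm{Cov}(f,g)\ge p(t)\,(1-e^{-1}-\rho)\ge p(t)/2. \tag{3.4}$$
The joint law of $x$, $1-y$, $\eta$ and the ghosts satisfies the hypothesis of Theorem 3.1.

*Bounding the revealments.* Query all ghost variables, and then the two spins at each ghost. Mark the positive ghosts. Whenever a site $w$ is marked, query every $\eta_{wv}$. If $\eta_{wv}=1$, query the two spins at $v$, and mark $v$ if it is positive. In the end, the marked sites are exactly those whose positive cluster contains a ghost, so this procedure computes $g$.

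An edge variable is queried only if an endpoint is marked, so its revealment is at most $2\rho$. If $v$ is not a ghost, its spins are queried only if some $w$ has $\eta_{wv}=1$ and is joined to a ghost by an open path of positive sites that avoids the edge $wv$. These two events are independent. So the revealment of each spin at $v$ is at most
$$1/s+\sum_wJ_{wv}\,\rho\le(1+J)\rho.$$
The ghost variables are independent of $f$, and $J\ge1$. Theorem 3.1 and (3.4) therefore give
$$p(t)/2\le(1+J)\rho\Big(p'(t)+\sum_e\mathrm{Cov}(f,\eta_e)\Big). \tag{3.5}$$

*Bounding the edge terms.* Let $A_e$ be the event that $f=1$ but $f$ becomes $0$ when $\eta_e$ is set to $0$. Independence of $\eta_e$ gives $\mathrm{Cov}(f,\eta_e)\le\mathbb P_t(A_e)$. Let $A_v$ be the event that $f=1$ but $f$ becomes $0$ when $v$ is removed from the positive sites.

If $A_e$ holds, then $e$ is a bridge of $C_u^+$, and $A_v$ holds for its endpoint $v$ on the side away from $u$. Distinct bridges give distinct endpoints, since all bridges belong to a spanning tree rooted at $u$. Hence
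$$\sum_e\mathrm{Cov}(f,\eta_e)\le\sum_v\mathbb P_t(A_v).$$

Now condition on all variables except $x_v$. The conditional means of $f$ and $x_v$ are increasing functions of the remaining variables, so they are positively correlated. Thus $\mathrm{Cov}(f,x_v)$ is at least the expected conditional covariance. The same argument applies to $1-y_v$, and we get
$$\mathrm{Cov}(f,x_v)\ge\mathbb E_t\big[\mathbf 1_{A_v}\,\mu^t(x_v=0\mid x_{V\setminus v})\big],$$
$$\mathrm{Cov}(f,1-y_v)\ge\mathbb E_t\big[\mathbf 1_{A_v}\,\mu^{-t}(y_v=1\mid y_{V\setminus v})\big].$$
If $h_v\le0$, the first conditional probability is at least $1/(1+e^{J+1})$. If $h_v>0$, the second is at least $1/(1+e)$. Therefore $\sum_v\mathbb P_t(A_v)\le(1+e^{J+1})\,p'(t)$.

Substituting in (3.5) gives $p'(t)\ge\kappa p(t)/\rho$. Integrate over $t$ and maximize over $u$. ∎

**3.4 Exponential decay.** We combine the last two lemmas by an iteration of the kind introduced by Menshikov [22].

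**Theorem 3.2.** *Suppose a ferromagnet of width $J$ has $(L,t_0)$-local response. There are $C_1,c_1>0$, depending only on $J$ and $t_0$, such that*
$$\mathbb P_0(|C_u|\ge s)\le C_1e^{-c_1s}\qquad\text{for all }u\text{ and all }s\ge1.$$

*Proof.* All constants, including the meaning of "large $s$", depend only on $J$ and $t_0$. Define
$$\alpha_j=8\delta t_0e^{-j},\qquad s_0=\lceil1/t_0\rceil,\qquad s_{j+1}=\lceil s_j/\alpha_j\rceil,\qquad t_{j+1}=t_j-2\alpha_j/\kappa.$$
Since $\delta=\kappa/128$, we have $2\alpha_j\le1/8$ and
$$\sum_{j\ge0}\frac{2\alpha_j}{\kappa}=\frac{t_0}{8(1-e^{-1})}<\frac{t_0}{4}.$$
So $t_j\ge3t_0/4$ for all $j$.

We claim that $\theta_{s_j}(t_j)\le\alpha_j$. For $j=0$ this is Lemma 3.2. If it holds for $j$, then
$$R_s(t_j)\le s_j/s+\alpha_j\le2\alpha_j\qquad\text{for all }s\ge s_{j+1}. \tag{3.6}$$
Lemma 3.3 with $\rho=2\alpha_j$ gives $\theta_{s_{j+1}}(t_{j+1})\le\alpha_j/e=\alpha_{j+1}$, which proves the claim.

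We have $\log s_j=O(1+j^2)$. So (3.6) implies $R_s(3t_0/4)\le e^{-c\sqrt{\log s}}$ for some $c>0$ and all large $s$. By Lemma 3.3, for large $s$,
$$\theta_s(t_0/2)\le\exp\big(-\tfrac14\kappa t_0\,e^{c\sqrt{\log s}}\big)\le s^{-2}.$$
Hence $\sum_k\theta_k(t_0/2)$ is at most a constant $A$, and $R_s(t_0/2)\le A/s$. A last application of Lemma 3.3 gives
$$\theta_s(0)\le e^{-\kappa t_0s/(2A)}\qquad\text{for }s\ge8A.$$
At $t=0$ the replicas are exchangeable, so $\mathbb P_0(|C_u|\ge s)\le2\theta_s(0)$. ∎

By (3.1), correlations therefore decay exponentially with graph distance. On graphs of bounded degree there is also a converse. The covariances between $u$ and the sites at distance more than $r$ sum to at most $\frac12\mathbb E_0[|C_u|;\,|C_u|>r]$. So uniform exponential tails throughout a window of fields imply (1.1) in that window, for some $L$.

## 4 Rapid Convergence from a Warm Start

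We now turn the cluster bound into a statement about Markov chains. One replica can be transformed into the other by flipping one cluster at a time. A cluster of logarithmic size can be flipped site by site at polynomial cost.

**4.1 No bad cuts.**

**Theorem 4.1.** *Suppose a ferromagnet of width $J$ has $(L,t_0)$-local response, and let $K=2Je^{J+1}$. For every $f:\Omega\to\mathbb R$ and every integer $s\ge1$,*
$$\mathrm{Var}_\mu(f)\le n^2K^s\,\mathcal D_\mu(f)+C_1n^2e^{-c_1s}\,\mathrm{osc}(f)^2. \tag{4.1}$$
*Consequently, there is $C=C(J,t_0)$ such that single-site dynamics satisfies $\Phi_S\ge(\mu(S)/n)^C$ whenever $0<\mu(S)\le1/2$.*

*Proof.* Work under $\mathbb P_0$. Form $(x^{(k)},y^{(k)})$ by exchanging $x$ and $y$ on every cluster whose least site is at most $k$. Then $x^{(0)}=x$ and $x^{(n)}=y$. By Lemma 3.1, each triple $(x^{(k)},y^{(k)},\omega)$ has the same law as $(x,y,\omega)$. Step $k$ either flips $C_k$ or does nothing. By Cauchy–Schwarz,
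$$\mathrm{Var}_\mu(f)=\tfrac12\,\mathbb E_0(f(x)-f(y))^2\le n\sum_u\mathbb E_0\big(f(x)-f(x^{C_u})\big)^2. \tag{4.2}$$
By Theorem 3.2, clusters of size at least $s$ contribute at most $C_1e^{-c_1s}\mathrm{osc}(f)^2$ to each expectation.

Fix a set $W\ni u$ of size $k<s$. Let $q(W)$ be the probability that the edges inside $W$ with $\eta_e=1$ connect $W$. Suppose $z$ and $y$ differ at every site of $W$. For any $A\subseteq W$, formula (3.2) gives $\mu(z)\mu(y)\le e^{Jk}\mu(z^A)\mu(y^A)$. Summing over such $y$,
$$\mathbb P_0(x=z,\ C_u=W)\le q(W)\,e^{Jk}\,\mu(z^A)\qquad\text{for every }A\subseteq W.$$
Flip the sites of $W$ in increasing order, producing $z=z_0,z_1,\dots,z_k=z^W$. Then
$$\mathbb E_0\big[(f(x)-f(x^W))^2;\,C_u=W\big]\le k\,q(W)e^{Jk}\sum_{i=1}^k\sum_z\min\{\mu(z_{i-1}),\mu(z_i)\}\,(f(z_{i-1})-f(z_i))^2.$$
The double sum is at most $\mathcal D_\mu(f)$, since each map $z\mapsto z_{i-1}$ is a bijection and the $k$ flipped sites are distinct.

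To sum over $W$, bound $q(W)$ by the sum of $\prod_eJ_e$ over its spanning trees. There are $k^{k-2}$ labeled trees on $k$ vertices. For each one, the embeddings into $V$ that send the first vertex to $u$ have total weight at most $J^{k-1}$. Each tree in $V$ that contains $u$ arises $(k-1)!$ times. So
$$\sum_{W\ni u,\ |W|=k}q(W)\le\frac{k^{k-2}J^{k-1}}{(k-1)!}\le(eJ)^k.$$
Since $\sum_{k<s}k(Je^{J+1})^k\le K^s$, inequality (4.1) follows from (4.2).

For the conductance bound, take $f=\mathbf 1_S$, whose variance is at least $\mu(S)/2$. Choose $s=O(\log(n/\mu(S)))$ so that the last term of (4.1) is at most $\mu(S)/4$. Then $\Phi_S\ge1/(16n^3K^s)$. ∎

**4.2 Tempering and annealing.** We can now prove the main theorem.

**Theorem 4.2.** *Let $H_0,\dots,H_M$ be a ladder of ferromagnets of width $J$, each with $(L,t_0)$-local response. (By Lemma 2.1, it is enough that each is $(L,a)$-summable.) There is $C=C(J,t_0)$ such that the following hold for all $T\ge(nM/\varepsilon)^C$.*

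*(i) The tempering chain started at level $0$ with $x\sim\pi_0$ is within $\varepsilon$ of $\hat\pi$ after $T$ steps.*

*(ii) Annealing with $T$ steps per level ends within $\varepsilon$ of $\pi_M$.*

*(iii) If $H_0$ has no couplings, then $Z_M$ can be approximated within a factor $1\pm\varepsilon$, with probability at least $3/4$, using $(nM/\varepsilon)^C$ single-site updates.*

*Proof.* (i) Let $F$ be a function on $\Omega\times\{0,\dots,M\}$. Write $F_i=F(\cdot,i)$, and let $b_i$ and $V_i$ be its mean and variance under $\pi_i$. Set
$$\lambda_i=\min\{\pi_i,\pi_{i+1}\},\qquad U_i=\sum_x\lambda_i(x)(F_i(x)-F_{i+1}(x))^2.$$
The Dirichlet form of the tempering chain satisfies
$$\sum_i\mathcal D_{\pi_i}(F_i)+\sum_iU_i\le8n(M+1)\,\mathcal E(F).$$

Since $\pi_{i+1}\ge e^{-2}\pi_i$, the measure $\lambda_i$ has mass at least $e^{-2}$. Square the identity
$$b_i-b_{i+1}=(b_i-F_i)+(F_i-F_{i+1})+(F_{i+1}-b_{i+1})$$
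and sum against $\lambda_i$. This gives $(b_i-b_{i+1})^2\le3e^2(V_i+U_i+V_{i+1})$. Hence
$$\mathrm{Var}_{\hat\pi}(F)\le\frac1{M+1}\sum_i\big[V_i+(b_i-b_0)^2\big]\le7e^2M\Big(\sum_iV_i+\sum_iU_i\Big).$$
Applying (4.1) to each $V_i$, we find
$$\mathrm{Var}_{\hat\pi}(F)\le O(M^2n^3K^s)\,\mathcal E(F)+O(M^2n^2e^{-c_1s})\,\mathrm{osc}(F)^2.$$
The initial distribution is at most $(M+1)\hat\pi$. Take $s$ to be a large enough multiple of $\log(nM/\varepsilon)$ and apply Lemma 2.2.

(ii) We have $\pi_i\le e^2\pi_{i+1}$. By (4.1) and Lemma 2.2, $T$ steps at level $i+1$ take $\pi_i$ to within $\varepsilon/M$ of $\pi_{i+1}$. Markov kernels do not increase total variation distance, so these errors add up to at most $\varepsilon$.

(iii) Here $\pi_0$ is a product distribution and $Z_0$ is explicit. The ratio $Z_{i+1}/Z_i$ is the mean under $\pi_i$ of $e^{H_{i+1}-H_i}\in[1/e,e]$. Estimate each ratio to relative error $\varepsilon/(2M)$, with failure probability at most $1/(4M)$, using independent samples from (ii). By Hoeffding's inequality, polynomially many samples suffice. Multiply the estimates. ∎

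Temperature moves require the values $Z_i$. Replacing them by estimates within a factor of $2$ changes the level weights, variances and Dirichlet forms by constant factors, and leaves the distribution at each level unchanged. So part (i) holds for the modified chain, and part (iii) supplies the estimates.

When the ladder only raises a uniform field, monotonicity lets us dispense with it. A related comparison appears in [11].

**Corollary 4.1.** *Suppose a ferromagnet of width $J$ satisfies the bound in (1.1) for all $t\le a$, and that $h_v\le h$ for all $v$, where $h\ge1$. Then Glauber dynamics for $\mu$, started from the all-zero configuration, is within $\varepsilon$ of $\mu$ after $(nh/\varepsilon)^C$ steps, where $C=C(J,L,a)$.*

*Proof.* Let $\varepsilon'=\varepsilon/n$ and $t^*=-(h+J+\log(2n/\varepsilon'))$. The all-zero configuration has probability at least $1-\varepsilon'/2$ under $\mu^{t^*}$. Raise the field from $t^*$ to $0$ in equal steps of size at most $1/n$. By Theorem 4.2(ii), annealing from the all-zero configuration produces $Y$ within $\varepsilon'$ of $\mu$ in polynomial time.

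For the same number of steps, run two Glauber chains for $\mu$: a chain $X$ from the all-zero configuration and a stationary chain $X'$. With common sites and update thresholds, $Y\le X\le X'$ at all times. At the end, $\Pr(X\ne X')\le\mathbb E|X'|-\mathbb E|Y|\le n\varepsilon'$. ∎

**4.3 Two examples.** The first example shows that summability can hold where worst-case conditions fail. The second shows that local response can be read off from an infinite-volume limit.

**Example I: A metastable ferromagnet.** On a graph of maximum degree $\Delta$, consider the model of width $J$ given by
$$H(x)=-\tfrac12\sum_{uv}J_{uv}(x_u-x_v)^2-\sum_vg_vx_v,\qquad g_v\ge g>0.$$
We check that the bound in (1.1) holds for all $t\le g/2$, with $L=L(J,\Delta,g)$.

Fix $u$ and a radius $r$, and let $\rho=e^{g/8}$. Multiply every activity $e^{t-g_v}$ by $z$, and those at distance more than $r$ from $u$ also by $w$. For complex $|z|,|w|\le\rho$, all activities have modulus at most $e^{-g/4}$.

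Write the partition function as $Z^{(0)}+\lambda Z^{(1)}$, where $\lambda$ is the activity at $u$. By the Lee–Yang theorem [18], it is nonzero for every $|\lambda|<1$, so $|Z^{(1)}|\le|Z^{(0)}|$. Thus $m_u(z,w)$ is analytic and bounded by $1/(e^{g/4}-1)$. By Cauchy's estimate, $\psi(z)=\partial_wm_u(z,1)$ is bounded on $|z|\le\rho$ by a constant $A(g)$.

For real $z>0$, $\psi(z)$ is the sum of the covariances between $u$ and the sites beyond distance $r$. By (3.1) it is $O(z^{r+1})$ as $z\to0$, because a cluster that reaches that far requires at least $r+1$ spins equal to $1$ in the two replicas. Schwarz's lemma gives $\psi(1)\le A(g)\rho^{-r-1}$, which is at most $\delta$ for a constant $r$.

So Theorem 4.1 and Corollary 4.1 apply at every temperature. Yet on random regular graphs at low temperature and small $g$, the worst-case mixing time of Glauber dynamics is exponential [6].

**Example II: Periodic models on $\mathbb Z^d$.** Consider a finite-range periodic ferromagnet on $\mathbb Z^d$, with fields of any signs. This includes the nearest-neighbor antiferromagnet in a uniform field, after flipping one sublattice. Suppose the Gibbs measure is unique for $t$ near $0$, and that at the single point $t=0$,
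$$m_u'(0)=\sum_v\mathrm{Cov}_0(x_u,x_v)<\infty\qquad\text{for every }u.$$

For each of the finitely many types of site, choose a finite set $B$ that carries all but $\delta/2$ of this sum. Uniqueness makes local correlations continuous in $t$. So for small enough $t_0$, (2.1) holds in infinite volume with $2\delta$ in place of $3\delta$. At the two fields $\pm t_0$, the measures on tori compatible with the period converge to the Gibbs measure. Hence all large tori have $(L,t_0)$-local response.

Theorems 3.2 and 4.1 then hold on these tori with constants independent of the side length. Given uniqueness, the fluctuation–response identity at one point therefore implies exponential decay of correlations and polynomial convergence from a warm start, in every dimension.
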